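# Multiclass Linear Classification Under Massart Noise in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a $k$-class linear classifier over $\mathbb R^d$ when the features have an arbitrary distribution and the labels have Massart noise. At each point, each wrong label appears with an adversarially chosen probability of at most $\rho<1/k$. For $k=2$, error $\rho+\epsilon$ is achievable in polynomial time. For three classes and constant $\rho$, no nontrivial guarantee appears to have been known even in time $2^{d^{o(1)}}$. We prove two results.

1. We give an algorithm with error $(k-1)\rho+\epsilon$ and running time $d^{O(\log d\cdot\log(k/\epsilon))}$. It needs no margin and no distributional assumption. The quantity $(k-1)\rho$ is the Bayes error under symmetric noise, so it is the best possible bound in terms of $\rho$.
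2. We show that, with logarithmically many classes, every statistical query algorithm with this guarantee has complexity $d^{\Omega(\log(1/\epsilon))}$. In that model, the polynomial-time theory for two classes therefore does not extend to many classes.

The algorithm is spectral. It uses the fact that, after a change of coordinates, any distribution can be reweighted by the square of a polynomial of polylogarithmic degree so that it lies almost entirely on one side of a given hyperplane.

## 1 Introduction

A multiclass linear classifier has one weight vector per class and predicts $f(x)=\arg\max_{j\in[k]}\langle w_j,x\rangle$. Without noise it can be learned over any distribution by linear programming. We are interested in what happens when the labels are unreliable, and we consider two models.

1. **Symmetric noise.** Each wrong label is observed with probability exactly $\rho$.
2. **Massart noise.** Each wrong label is observed with probability at most $\rho$. The probability may depend arbitrarily on the point and on the label.

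In both models, $\rho<1/k$ is exactly the condition that forces the correct label to be strictly the most likely one. We call $\eta=(k-1)\rho$ the *nominal noise rate*.

Symmetric noise is the multiclass form of random classification noise [AL88]. Its effect on any expectation can be inverted, so statistical query algorithms for halfspaces [Kea98, BFKV98, DV08] give error $\eta+\epsilon$ in polynomial time. Massart noise [Slo88, MN06] arises when an adversary may undo any of the corruptions. This can only lower the error of $f$, but it makes the inversion impossible.

For two classes the picture is well understood. Diakonikolas, Gouleakis and Tzamos [DGT19] achieved error $\eta+\epsilon$ in polynomial time. Later work made the learner proper [CKMY20] and removed the dependence of the sample size on bit complexity [DKT21, DTK23]. Improving on $\eta$ is hard for statistical query algorithms, even when the optimal error is tiny [DK22, NT22]. The authors of [DGT19] asked which other concept classes admit nontrivial algorithms under Massart noise, and multiclass linear classifiers are a basic candidate.

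Much less is known for $k\ge3$. Recent robust learners assume Gaussian features [DIM26], or a margin together with structural conditions on the features [AZ26]. Over arbitrary distributions, the generic argument of Kearns and Li [KL93] loses a factor polynomial in $d$ in the error. One can also regard each class as an intersection of halfspaces, but even without noise the algorithm of [APS26] for these takes time $2^{\widetilde O(\sqrt d)}$ for constant $k$.

On the negative side, Diakonikolas, Ma, Ren and Tzamos [DMRT25] proved superpolynomial statistical query lower bounds for certain singular noise matrices. A noise matrix whose off-diagonal entries are all below $1/k$ is nonsingular, so their results leave the following question open.

> *Over an arbitrary distribution, how hard is it to learn a multiclass linear classifier to the nominal noise rate under Massart noise?*

### 1.1 Our Results

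We show that quasi-polynomial time suffices, for any number of classes and throughout the range $\rho<1/k$.

**Theorem 1.1** (Informal, see Theorem 4.1). *For every distribution of features, a $k$-class linear classifier with Massart noise of nominal rate $\eta$ can be learned to error $\eta+\epsilon$ in time $d^{O(\log d\cdot\log(k/\epsilon))}$.*

Another common definition of multiclass Massart noise bounds only the total probability of a wrong label at each point, say by $\eta_0$. This implies our condition with $\rho=\eta_0$. Theorem 1.1 then gives error $(k-1)\eta_0+\epsilon$, which is $2\eta_0+\epsilon$ for three classes.

In view of the results for two classes and for symmetric noise, one might expect running time $\mathrm{poly}(d,k,1/\epsilon)$. We rule this out for statistical query (SQ) algorithms.

**Theorem 1.2** (Informal, see Theorem 5.1). *Fix any $\eta\in(0,1/2]$, and let $\epsilon\ge 1/d$ be sufficiently small. With $k=\lceil\log_2(1/\epsilon)\rceil$ classes, any SQ algorithm that achieves error $\eta+\epsilon$ has complexity $d^{\Omega(\log(1/\epsilon))}$.*

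For example, when $\epsilon=1/d$ and $k=\lceil\log_2 d\rceil$, the upper bound is $2^{O(\log^3d)}$ and the lower bound is $2^{\Omega(\log^2d)}$.

These results have limits. Our learner is improper, the lower bound applies only to SQ algorithms, and the two exponents differ by a factor of $\log d$. We do not determine whether polynomial time is possible for constant $k$, or the best error for three classes under the total-noise definition.

**Roadmap.** Section 2 describes the ideas in the proofs. Section 3 defines the model and collects standard tools. Section 4 gives the algorithm, and Section 5 proves the lower bound.

## 2 Overview of Techniques

### 2.1 The Algorithm

**Why binary learners do not suffice.** Classes $i$ and $j$ are separated by the hyperplane with normal $u=w_i-w_j$. It is tempting to keep only the examples labeled $i$ or $j$ and run a binary Massart learner. But points of a third class also receive these two labels, in any ratio the adversary likes. Such points can have much larger values of $|\langle u,x\rangle|$ than the rest. They can then cancel the correlation between the label and $\langle u,x\rangle$ on which the binary algorithms rely.

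**Eliminating a label.** One piece of information survives. Label $j$ has probability at most $\rho$ on the positive side of the hyperplane, and label $i$ has probability at most $\rho$ on the negative side. We therefore look only for a region in which one of the two labels has frequency at most about $\rho$. We discard that label there and continue on the remaining points, following the peeling strategy of [DGT19]. Arranging these comparisons in a knockout tournament, as in [PCS99], discards $k-1$ labels at each point at an average cost of $\rho$ each.

**Polynomial filters.** As in [CKMY20], we search over *filters*, meaning nonnegative reweightings of the features. Our filters are squares of polynomials, so the best one can be found by an eigenvector computation.

It remains to show that a good filter exists. After a Forster transform, the normalized margin $Z$ with respect to $u$ satisfies $|Z|\le1$ and $\mathbb E Z^2\ge 1/(2d)$. Reweighting by increasing powers of $Z$ moves the distribution toward larger values of $|Z|$. The typical value can double only $O(\log d)$ times, so it must stall at some scale $r$. At that point, a further factor $(r\pm Z)^{2m}$ suppresses one side of the hyperplane by $2^{-\Omega(m)}$.

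This is a version of the scalar reweighting argument of Barak, Kothari and Steurer [BKS17], arranged so that the degree is logarithmic in the desired accuracy. We cannot choose which side survives, but either side lets us eliminate a label.

### 2.2 The Lower Bound

We construct a Massart distribution on bit strings whose label looks independent of the string to all tests of degree $t\approx\log(1/\epsilon)$. To these tests, label 1 has frequency $1-\eta-2\epsilon$, label 2 has frequency $\rho+2\epsilon$, and all other labels have frequency $\rho$.

Class 2 lives in a small Hamming ball. To make its excess frequency appear evenly spread, we extrapolate from the ball. This requires suppressing labels 1 and 2 simultaneously inside the ball, which is impossible with two classes.

The other classes make room for it. We mark a point as belonging to an auxiliary class by secret sharing a residue modulo $Q$. Once the carry in the sum of the shares is fixed, a quadratic score can read this residue, so we use one auxiliary class per carry. This is a discrete analogue of Tiegel's use of one quadratic threshold per component of a hidden mixture [Tie24]. The pattern matrix method [She11] then turns low-degree indistinguishability into an SQ lower bound.

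## 3 Technical Preliminaries

### 3.1 Generative Model

**Definition 3.1.** Let $d,k\ge2$ and $0\le\rho<1/k$. A distribution $\mathcal D$ of pairs $(X,Y)\in\mathbb R^d\times[k]$ is *$\rho$-Massart* if there are $w_1,\dots,w_k\in\mathbb R^d$ such that, almost surely,
$$\Pr[Y=j\mid X]\le\rho\qquad\text{for every } j\ne f(X).$$
Here $f(x)$ is the smallest index $j$ maximizing $\langle w_j,x\rangle$.

Conditioning on an event $X\in R$ preserves this property. For $i<j$ and $u=w_i-w_j$, we have
$$\langle u,x\rangle\ge0\ \Rightarrow\ f(x)\ne j,\qquad\qquad \langle u,x\rangle<0\ \Rightarrow\ f(x)\ne i. \tag{1}$$
The algorithm uses nothing about $f$ other than (1).

By appending a constant coordinate, we may assume $X\ne0$. For statements about running time, $X$ is rational with bit complexity at most $b$.

### 3.2 Notation

We write $\mathrm{err}(h)=\Pr_{\mathcal D}[h(X)\ne Y]$, and $\widehat{\mathbb E}$ denotes an average over a sample. A *statistical query* with tolerance $\tau$ is a function $\psi(x,y)\in[-1,1]$. The oracle may answer with any number within $\tau$ of $\mathbb E_{\mathcal D}\psi$. For a bit string $v$, we write $\chi_S(v)=(-1)^{\sum_{i\in S}v_i}$.

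### 3.3 Miscellaneous Tools

We use the Chernoff and Hoeffding bounds. We also use the VC theorem [Ver18]: with probability $1-\delta$, a sample of size $O((\mathrm{VC}+\log(1/\delta))/\alpha^2)$ estimates the probabilities of all sets in a class to within $\alpha$.

**Theorem 3.2** ([DTK23], Theorem 1.5 with accuracy $1/2$). *There is a randomized polynomial-time algorithm that, given $n$ nonzero points in $\mathbb Q^d$, returns with high probability one of the following:*

- *an invertible matrix $A$ such that the unit vectors $Ax/\|Ax\|$ have second moment matrix at least $I/(2d)$;*
- *a proper subspace $W$ containing more than $n\dim(W)/d$ of the points.*

**Corollary 3.3.** *Given $n$ nonzero points in $\mathbb Q^d$, one can compute a subspace $V$ containing at least $n/d$ of them and a linear isomorphism $A:V\to\mathbb R^{\dim V}$ with the following property. For every unit vector $v$, the average of $\langle v,Ax/\|Ax\|\rangle^2$ over the points in $V$ is at least $1/(2d)$. The algorithm succeeds with probability $1-\delta$ and runs in time polynomial in the input size and $\log(1/\delta)$.*

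*Proof.* Repeated points can be made distinct by positive rescaling. Apply Theorem 3.2, and recurse inside $W$ whenever a subspace is returned. The current subspace $V$ always contains at least $n\dim(V)/d$ points, and there are at most $d$ steps. Both kinds of output can be verified, so repetition reduces the failure probability to $\delta$. ∎

## 4 Learning to the Nominal Noise Rate

In this section we prove the upper bound.

**Theorem 4.1.** *Let $\mathcal D$ be $\rho$-Massart and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, the algorithm* Knockout *outputs a classifier $h$ with*
$$\mathrm{err}(h)\le(k-1)\rho+\epsilon.$$
*It uses $d^{O(\log d\cdot\log(k/\epsilon))}\log(2/\delta)$ samples. Its running time, and the time to evaluate $h$, are polynomial in this number and $b$.*

The algorithm takes $\rho$ as input. If $\rho$ is unknown, one can try a grid of spacing $\epsilon/k$ and keep the output that does best on fresh samples, which adds $O(\epsilon)$ to the error.

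### 4.1 Isolating One Side of a Hyperplane

**Lemma 4.2.** *Let $Z\in[-1,1]$ be a random variable with $\mathbb EZ^2\ge\gamma^2$, where $0<\gamma<1$. Let $m\ge2$ be even and let $J=\lceil\log_2(1/\gamma)\rceil$. There are an integer $a\ge0$ with $a+m\le Jm$, a number $r\in(0,1]$, and a sign $\sigma$ such that*
$$P=\big(Z^a(r+\sigma Z)^m\big)^2$$
*satisfies*
$$\mathbb EP\ge\gamma^{2Jm}\qquad\text{and}\qquad \mathbb E\big[P\cdot\mathbf 1[\sigma Z\le0]\big]\le2^{2-m}\,\mathbb EP.$$

*Proof.* Put $M_j=\mathbb E|Z|^{jm}$, with $M_0=1$, and put $r_j=(M_{j+1}/M_j)^{1/m}$. Then $0<r_j\le1$, and $r_0\ge\gamma$ by Jensen's inequality.

Some $j\in\{0,\dots,J-1\}$ satisfies $r_{j+1}\le2r_j$, since otherwise $r_J>2^J\gamma\ge1$. Fix such a $j$, and set $r=r_{j+1}$ and $a=jm/2$. Then $a+m\le(J+1)m/2\le Jm$, and
$$r^mM_{j+1}=M_{j+2},\qquad r^{2m}M_j\le2^mM_{j+2}. \tag{2}$$

For each sign $\sigma$, let $P_\sigma=|Z|^{jm}(r+\sigma Z)^{2m}$. When $\sigma Z\le0$ we have $|r+\sigma Z|\le\max(r,|Z|)$. So by (2),
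$$\mathbb E\big[P_\sigma\mathbf 1[\sigma Z\le0]\big]\le r^{2m}M_j+M_{j+2}\le2^{m+1}M_{j+2}. \tag{3}$$

On the other hand, the AM–GM inequality gives
$$P_++P_-\ge|Z|^{jm}(r+|Z|)^{2m}\ge|Z|^{jm}(4r|Z|)^m.$$
By (2), the right side has expectation $4^mM_{j+2}$. Hence some sign $\sigma$ has $\mathbb EP_\sigma\ge2^{2m-1}M_{j+2}$. Together with (3), this proves the second claim. The first follows from $M_{j+2}\ge\gamma^{(j+2)m}\ge\gamma^{2Jm}$. ∎

### 4.2 Finding a Region Where One Label Is Rare

Fix an accuracy $\beta\in(0,1/4]$. Let $m$ be the least even integer with $2^{2-m}\le\beta$, and set
$$D=m\left\lceil\tfrac12\log_2(2d)\right\rceil,\qquad \kappa=\frac{1}{d\,(8d)^D}.$$
For a label $\ell$, define the *gain*
$$\Gamma_\ell(y)=\rho+3\beta-\mathbf 1[y=\ell].$$
A filter has positive expected gain precisely when label $\ell$ has frequency below $\rho+3\beta$ after reweighting.

> **Algorithm 1: FindRegion**$(S,i,j)$, for a labeled sample $S$ and labels $i<j$.
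>
> 1. Apply Corollary 3.3 to the unlabeled points of $S$, obtaining $V$ and $A$.
> 2. For nonzero $x\in V$, set $z(x)=Ax/\|Ax\|$ and $\Phi(x)=2^{-D/2}(1,z(x))^{\otimes D}$. Set $\Phi(x)=0$ elsewhere.
> 3. Write $c_g(x)=\langle g,\Phi(x)\rangle^2$. Find $\ell\in\{i,j\}$ and a rational $g$ with $\|g\|\le1$ that maximize $\widehat{\mathbb E}[\Gamma_\ell(Y)c_g(X)]$ to within $\beta\kappa/2$.
> 4. Among the sets $G=\{x:c_g(x)\ge\theta\}$ with $\theta\in(0,1]$, choose one maximizing $\widehat{\mathbb E}[\Gamma_\ell(Y)\mathbf 1[X\in G]]$.
> 5. Return $(G,\ell)$.

Since $\|\Phi(x)\|\le1$, every filter $c_g$ takes values in $[0,1]$. Step 3 is an approximate top eigenvector computation for the matrices $\widehat{\mathbb E}[\Gamma_\ell\,\Phi\Phi^\top]$, which have dimension at most $(d+1)^D$. In Step 4 it suffices to try $\theta=1$ and the positive values of $c_g$ on the sample.

**Lemma 4.3.** *For some $n=d^{O(D)}\log(2/\delta)$, the following holds. If $S$ consists of $n$ independent samples from a $\rho$-Massart distribution, then with probability at least $1-\delta$ the output of* FindRegion *satisfies*
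$$\Pr[X\in G]\ge\beta\kappa/8\qquad\text{and}\qquad\Pr[Y=\ell\mid X\in G]\le\rho+3\beta.$$

*Proof.* We first exhibit a good filter, then round it to a set, and finally pass from the sample to the distribution.

*A good filter exists.* Condition on the unlabeled points and on a successful run of Step 1. The labels are still independent. We claim that there are a label $\ell^*\in\{i,j\}$ and a unit vector $g^*$, neither depending on the labels, such that $c^*=c_{g^*}$ satisfies
$$\widehat{\mathbb E}c^*\ge\kappa,\qquad \widehat{\mathbb E}\big[c^*(X)\mathbf 1[f(X)=\ell^*]\big]\le\beta\,\widehat{\mathbb E}c^*. \tag{4}$$

Let $u=w_i-w_j$. If $u$ is orthogonal to $V$, then $f\ne j$ on $V$ by (1). Take $\ell^*=j$ and $g^*=(1,0)^{\otimes D}$. Then $c^*=2^{-D}$ on the sample points in $V$, and (4) holds.

Otherwise there is a unit vector $v$ such that $\langle v,Ax\rangle$ is a positive multiple of $\langle u,x\rangle$ on $V$. Let $Z=\langle v,z(x)\rangle$, where $x$ is a uniformly random sample point in $V$. Apply Lemma 4.2 with $\gamma=(2d)^{-1/2}$ to obtain $a$, $r$ and $\sigma$. Define
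$$g^*=(1+r^2)^{-m/2}\;(0,v)^{\otimes a}\otimes(r,\sigma v)^{\otimes m}\otimes(1,0)^{\otimes(D-a-m)}.$$
This is a unit vector, and on $V$ we have $c^*=2^{-D}(1+r^2)^{-m}P$. Since $V$ contains at least a $1/d$ fraction of the sample,
$$\widehat{\mathbb E}c^*\ge d^{-1}4^{-D}(2d)^{-D}=\kappa.$$
Take $\ell^*=j$ if $\sigma=+1$, and $\ell^*=i$ otherwise. By (1), $f(x)=\ell^*$ implies $\sigma Z\le0$. The second inequality in (4) now follows from Lemma 4.2.

At a point with $f(x)\ne\ell^*$, the label $\ell^*$ has probability at most $\rho$. So by (4), the expectation of $\widehat{\mathbb E}[\Gamma_{\ell^*}c^*]$ over the labels is at least $2\beta\,\widehat{\mathbb E}c^*\ge2\beta\kappa$. By Hoeffding's inequality, with probability at least $1-\delta/3$,
$$\widehat{\mathbb E}[\Gamma_{\ell^*}c^*]\ge\beta\kappa.$$

*Rounding.* On this event, Step 3 finds $\ell$ and $g$ with $\widehat{\mathbb E}[\Gamma_\ell c_g]\ge\beta\kappa/2$. Since $c_g=\int_0^1\mathbf 1[c_g\ge\theta]\,d\theta$, Step 4 finds $G$ with
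$$\widehat{\mathbb E}\big[\Gamma_\ell(Y)\mathbf 1[X\in G]\big]\ge\beta\kappa/2. \tag{5}$$

*Generalization.* We bound the VC dimension of the class of all possible sets $G$, as $V$, $A$, $g$ and $\theta$ vary. Extend $A$ linearly to $\mathbb R^d$ and put $s(x)=\|Ax\|$. For nonzero $x\in V$, the condition $c_g(x)\ge\theta$ reads
$$\big\langle g,(s,Ax)^{\otimes D}\big\rangle^2-2^D\theta s^{2D}\ge0.$$
Because $s^2$ is a quadratic form, this has the form $p_1(x)+s(x)p_2(x)\ge0$, where $p_1$ and $p_2$ are polynomials of degrees at most $2D$ and $2D-1$. Its truth is determined by the signs of $p_1$, $p_2$ and $p_1^2-s^2p_2^2$. Membership in $V$ is determined by the sign of one more quadratic polynomial.

Thus $G$ is given by a fixed Boolean rule applied to the signs of four polynomials of degree at most $4D$. Such sets have VC dimension $O((d+1)^{4D})$, and so do the sets $G\times\{\ell\}$.

Take $n$ to be a large constant times $((d+1)^{4D}+\log(2/\delta))/(\beta\kappa)^2$. This also suffices for the Hoeffding step, and it is at most $d^{O(D)}\log(2/\delta)$ because $1/\beta\le2^m$. With probability at least $1-\delta/3$, all the empirical averages of the form in (5) are accurate to within $\beta\kappa/4$. Allowing failure probability $\delta/3$ in Step 1, we conclude that with probability at least $1-\delta$,
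$$(\rho+3\beta)\Pr[X\in G]-\Pr[Y=\ell,\ X\in G]\ge\beta\kappa/4.$$
Both claims follow, since $\rho+3\beta\le2$. ∎

### 4.3 Putting Everything Together

Set
$$\beta=\frac{\epsilon}{2k^2},\qquad T=\left\lceil\frac{8\ln(1/\beta)}{\beta\kappa}\right\rceil,\qquad\delta'=\frac{\delta}{2k^2T}.$$
Let $n$ be the sample size of Lemma 4.3 for failure probability $\delta'$. In the algorithm below, $h_j(x)$ is the one label among $1,\dots,j$ that has not been eliminated at $x$.

> **Algorithm 2: Knockout**
>
> 1. Set $h_1\equiv1$.
> 2. For $j=2,\dots,k$, and for each $i<j$:
>    - Set $R=\{x:h_{j-1}(x)=i\}$.
>    - Repeat at most $T$ times:
>      - Draw $\lceil2n/\beta\rceil$ fresh samples. If fewer than $n$ lie in $R$, stop repeating.
>      - Let $S$ be the first $n$ samples in $R$, and let $(G,\ell)=\text{FindRegion}(S,i,j)$.
>      - On $R\cap G$, eliminate $\ell$ and let $h_j$ be the other label in $\{i,j\}$.
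>      - Replace $R$ by $R\setminus G$.
>    - On what is left of $R$, eliminate $j$ and set $h_j=i$.
> 3. Return $h_k$.

*Proof of Theorem 4.1.* Given the past, each call to FindRegion receives independent samples from $\mathcal D$ conditioned on $X\in R$. This distribution is $\rho$-Massart, so each call fails with probability at most $\delta'$. If $\Pr[X\in R]\ge\beta$, a Chernoff bound shows that the loop stops at that iteration with probability at most $e^{-n/4}\le\delta'$. There are at most $k^2T$ iterations, so with probability at least $1-\delta$ none of these failures occurs. Assume this from now on.

For each pair $(i,j)$, the leftover set has probability at most $\beta$. If the loop stops early, this holds by assumption. Otherwise, Lemma 4.3 bounds the probability by $(1-\beta\kappa/8)^T\le\beta$.

Let $e_j(x)$ be the label eliminated at $x$ in stage $j$. The sets $R\cap G$ used in that stage are disjoint. On each of them, the eliminated label has frequency at most $\rho+3\beta$. There are fewer than $k$ leftover sets, so
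$$\Pr[Y=e_j(X)]\le\rho+3\beta+k\beta.$$
At every $x$, the labels $e_2(x),\dots,e_k(x),h_k(x)$ list each element of $[k]$ exactly once. Therefore
$$\mathrm{err}(h_k)=\sum_{j=2}^k\Pr[Y=e_j(X)]\le(k-1)\rho+(k-1)(k+3)\beta\le(k-1)\rho+\epsilon.$$

Finally, $D=O(\log d\cdot\log(k/\epsilon))$, and each of $k$, $1/\beta$, $1/\kappa$ and $T$ is $d^{O(D)}$. Testing membership in $R$, or evaluating $h_k$, takes at most $kT$ membership tests for sets $G$. This gives the stated bounds on samples and time. ∎

## 5 Statistical Query Lower Bound

We now show that SQ algorithms cannot achieve the guarantee of Theorem 4.1 with polynomial complexity.

**Theorem 5.1.** *There are absolute constants $c>0$ and $d_0$ such that the following holds for $d\ge d_0$. Suppose that*
$$\eta=(k-1)\rho\in(0,1/2],\qquad 1/d\le\epsilon\le\rho^{30},\qquad k\ge\log_2(1/\epsilon).$$
*Consider an SQ algorithm that, on every $\rho$-Massart distribution with features in $\{0,1\}^d$, achieves error at most $\eta+\epsilon$ with probability $2/3$. It must either make more than $d^{\,c\log(1/\epsilon)}$ queries or use a tolerance below $d^{-c\log(1/\epsilon)}$.*

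For fixed $\eta$ and $k=\lceil\log_2(1/\epsilon)\rceil$, the condition $\epsilon\le\rho^{30}$ holds for all sufficiently small $\epsilon$. This gives Theorem 1.2.

Throughout the section, set
$$K=\left\lfloor\tfrac13\log_2(1/\epsilon)\right\rfloor,\qquad t=\lfloor K/20\rfloor,\qquad B=\{v\in\{0,1\}^K:|v|\le t\},$$
where $|v|$ is the Hamming weight. The hypotheses imply in turn that $k\ge30$, that $\rho\le1/58$, and that $\log_2(1/\epsilon)\ge175$. In particular, $t\ge2$ and $t+3\le k$.

The label distribution that we will imitate is
$$q_1=1-\eta-2\epsilon,\qquad q_2=\rho+2\epsilon,\qquad q_y=\rho\quad(3\le y\le k).$$
If $Y\sim q$ is independent of the features, then every classifier has error at least $\eta+2\epsilon$.

### 5.1 Label Frequencies That Look Constant

The following lemma subtracts the low-degree part of a rare event. This device is due to Feldman [Fel11] and was brought to Massart noise in [CKMY20].

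**Lemma 5.2.** *There are functions $\varphi_1,\varphi_2\ge0$ and $\varphi_*>0$ on $\{0,1\}^K$ such that:*

1. *$\varphi_1+\varphi_2+\varphi_*=1-(k-3)\rho$ everywhere.*
2. *$\varphi_1\le\rho$ on $B$, and $\varphi_2\le\rho$ outside $B$.*
3. *Under the uniform distribution, each of $\varphi_1-q_1$, $\varphi_2-q_2$ and $\varphi_*-\rho$ is orthogonal to all polynomials of degree at most $t$.*

*Proof.* Since $t\le K/20$, the entropy bound on binomial sums gives $|B|\le2^{K/3}$.

A multilinear polynomial $p$ of degree at most $t$ can be written as $\sum_{|S|\le t}c_S\prod_{i\in S}v_i$, where $c_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}p(\mathbf 1_{S'})$. Hence
$$\mathbb Ep=\sum_{|S|\le t}2^{-|S|}c_S=\sum_{v\in B}\lambda(v)p(v),$$
where $\lambda$ does not depend on $p$ and $\sum_v|\lambda(v)|\le|B|$. Extend $\lambda$ by zero outside $B$, and set
$$\varphi_2=\rho+2\epsilon\,2^K\lambda.$$
Then $\varphi_2-q_2$ is orthogonal to all such $p$, and $\varphi_2=\rho$ outside $B$. On $B$, we have $|\varphi_2-\rho|\le2\epsilon\,4^K\le2\epsilon^{1/3}\le\rho/2$.

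Next, let $\Pi$ be the orthogonal projection onto polynomials of degree at most $t$. There are $|B|$ characters of degree at most $t$, and each Fourier coefficient of $\mathbf 1_B$ has magnitude at most $|B|2^{-K}$. Thus
$$\|\Pi\mathbf 1_B\|_\infty\le|B|^22^{-K}\le2^{-K/3}\le2\epsilon^{1/9}\le\rho/2.$$
Set
$$\varphi_1=q_1-(q_1-\rho/2)(\mathbf 1_B-\Pi\mathbf 1_B).$$
Then $\varphi_1-q_1$ has no component of degree at most $t$. Moreover, $\varphi_1\in[0,\rho]$ on $B$, and $|\varphi_1-q_1|\le\rho/2$ outside $B$.

Define $\varphi_*$ by property 1. Since $q_1+q_2+\rho=1-(k-3)\rho$, it satisfies property 3. Finally, $\varphi_*\ge\rho/2$ outside $B$, and $\varphi_*\ge1-\eta-\rho/2>0$ on $B$. ∎

### 5.2 Realizing the Frequencies with Massart Noise

Let $Q\ge2$ be a power of two, to be chosen later. A *hidden string* $H=(v,s)$ consists of $v\in\{0,1\}^K$ and the binary expansions of $t+1$ *shares* $s_0,\dots,s_t\in\{0,\dots,Q-1\}$. Its length is $L=K+(t+1)\log_2Q$. Write $\Sigma(s)=\sum_r s_r$.

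Give the labels the following scores.

| Label | Score |
|---|---|
| $1$ | $0$ |
| $2$ | $2t+1-2\sum_i v_i$ |
| $3+a$, for $a=0,\dots,t$ | $3K\big(1-2(\Sigma(s)-aQ)^2\big)$ |
| all others | $-1$ |

Each score has degree at most two in the bits of $H$, and the label $F(H)$ with the largest score is unique. If $\Sigma(s)=aQ$ for an integer $a$, then $F(H)=3+a$. Otherwise $F(H)=\ell(v)$, where $\ell(v)=2$ for $v\in B$ and $\ell(v)=1$ for $v\notin B$.

**Lemma 5.3.** *There is a distribution of pairs $(H,Y)$ such that:*

1. *$\Pr[Y=y\mid H]\le\rho$ for every $y\ne F(H)$.*
2. *For every label $y$ and every set $S$ of at most $t$ bits,*
$$\Big|\mathbb E\big[\chi_S(H)\mathbf 1[Y=y]\big]-q_y\mathbf 1[S=\emptyset]\Big|\le6/Q.$$

*Proof.* Let $\Omega_0$ be the set of share vectors whose sum is divisible by $Q$, and let $\Omega=\{s\in\Omega_0:s_0\ne Q-1\}$. Under the uniform distribution on $\Omega_0$, any $t$ of the shares are independent and uniform. For $s\in\Omega_0$, define the *carry* $a=\Sigma(s)/Q\in\{0,\dots,t\}$.

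Let $\pi(v,a)$ give probabilities $\varphi_1(v)$, $\varphi_2(v)$ and $\varphi_*(v)$ to the labels $1$, $2$ and $3+a$, and probability $\rho$ to every other label. By Lemma 5.2, this is a probability distribution. It gives probability at most $\rho$ to each label outside the pair $\mathcal P=\{\ell(v),3+a\}$.

Generate $(H,Y)$ as follows.

1. Draw $v$ uniformly, draw $s$ uniformly from $\Omega$, and draw $Y\sim\pi(v,a)$.
2. If $Y\in\mathcal P$, set $C=Y$. Otherwise draw $C\in\mathcal P$ with probability proportional to $\pi_C(v,a)$.
3. Set $H=(v,s)$ if $C=3+a$. Set $H=(v,s+e_0)$ if $C=\ell(v)$, where $e_r$ is the unit vector of share $r$.

*Property 1.* By construction $F(H)=C$, and $H$ carries the same information as $(v,s,C)$. Given $(v,s)$, the law of $C$ is $\pi$ conditioned on $\mathcal P$. This remains true if we also condition on $Y=y$ for some $y\notin\mathcal P$. So for such $y$, we have $\Pr[Y=y\mid H]=\pi_y(v,a)\le\rho$. The element of $\mathcal P$ other than $C$ has conditional probability zero.

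*Property 2.* Write $\chi_S(v,s)=\chi'(v)\chi''(s)$. Since $|S|\le t$, the function $\chi''$ ignores some share $s_r$. We have
$$\mathbb E\big[\chi_S(H)\mathbf 1[Y=y]\big]=\mathbb E_{v,\,s\in\Omega}\Big[\chi'(v)\big(\alpha(v,a)\chi''(s)+\alpha'(v,a)\chi''(s+e_0)\big)\Big]. \tag{6}$$
Here $\alpha$ and $\alpha'$ are the conditional probabilities that $Y=y$ and that $C$ equals $3+a$ or $\ell(v)$, respectively. They depend on $s$ only through $a$, and $\alpha+\alpha'=\pi_y$.

Define $\chi''(s+e_0)=0$ when $s_0=Q-1$. Replacing $\Omega$ by $\Omega_0$ changes (6) by at most $2/Q$.

Next we replace $\chi''(s+e_0)$ by $\chi''(s)$, and claim that this costs at most $4/Q$. If $r=0$, the two agree except with probability $1/Q$. If $r\ne0$, the map $s\mapsto s+e_0-e_r$ is a bijection
$$\{s\in\Omega_0:s_0\le Q-2,\ s_r\ge1\}\ \longrightarrow\ \{s\in\Omega_0:s_0\ge1,\ s_r\le Q-2\}.$$
It preserves the carry, and $\chi''(s+e_0)=\chi''(s+e_0-e_r)$. Each of the two sets has probability at least $1-2/Q$, which proves the claim.

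So, up to an error of $6/Q$, the quantity in (6) equals
$$\mathbb E_{s\in\Omega_0}\Big[\chi''(s)\,\mathbb E_v[\chi'(v)\pi_y(v,a)]\Big].$$
By Lemma 5.2, the inner expectation is $q_y\,\mathbb E\chi'$ for every $a$. The bits read by $\chi''$ are independent and uniform. Hence the whole expression equals $q_y\mathbf 1[S=\emptyset]$. ∎

### 5.3 From Low-Degree Tests to Statistical Queries

Let $N=\lfloor d^{1/4}\rfloor$, and let $Q$ be the least power of two with $Q\ge6kN^{t+1}$. Since $\epsilon\ge1/d$ and $k\le1/\rho\le d$, we have $L=O(\log^3d)$.

For a secret $\xi\in\{0,1\}^{L\times N}$, define a distribution $\mathcal D_\xi$ as follows. Draw $(H,Y)$ from Lemma 5.3. Independently draw uniform pointers $I\in[N]^L$, and set
$$U_l=H_l\oplus\xi_{l,I_l}\qquad(l\in[L]).$$
Form the vector consisting of a constant $1$ and the $2LN$ indicators $\mathbf 1[I_l=i,\,U_l=u]$. Let $X$ be its tensor square, padded with zeros to length $d$. This is possible because $(2LN+1)^2\le d$ for large $d$.

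Each hidden bit is a linear function of the indicators:
$$H_l=\sum_{i,u}(u\oplus\xi_{l,i})\,\mathbf 1[I_l=i,\,U_l=u].$$
So every score is linear in $X$. Also, the law of $Y$ given $X$ is its law given $H$. By Lemma 5.3, $\mathcal D_\xi$ is $\rho$-Massart.

Let $\mathcal D_0$ be the reference distribution in which $I$ and $U$ are uniform, $Y\sim q$, and the three are independent. The next lemma is the basic calculation of the pattern matrix method [She11]. We prove it in the form we need.

**Lemma 5.4.** *For every query $\psi$ and uniformly random $\xi$,*
$$\mathbb E_\xi\Big[\big(\mathbb E_{\mathcal D_\xi}\psi-\mathbb E_{\mathcal D_0}\psi\big)^2\Big]\le4N^{-(t+1)}.$$

*Proof.* View $\psi$ as a function of $(I,U,y)$, and expand it as $\sum_S\widehat\psi(I,S,y)\chi_S(U)$. Put
$$\nu(S,y)=\mathbb E\big[\chi_S(H)\mathbf 1[Y=y]\big]-q_y\mathbf 1[S=\emptyset].$$
The difference of the two expectations is $\sum_y\Delta_y(\xi)$, where
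$$\Delta_y(\xi)=\sum_{S\subseteq[L]}\ \sum_{i\in[N]^S}\nu(S,y)\,N^{-|S|}\;\mathbb E\big[\widehat\psi(I,S,y)\mid I_S=i\big]\prod_{l\in S}(-1)^{\xi_{l,i_l}}.$$
The products on the right are distinct characters of $\xi$, so they are orthonormal. By Jensen's inequality and Parseval's identity,
$$\mathbb E_\xi\Delta_y^2\le\sum_S\nu(S,y)^2N^{-|S|}\,\mathbb E_I\big[\widehat\psi(I,S,y)^2\big]\le\max_S\ \nu(S,y)^2N^{-|S|}.$$
For $|S|\le t$, Lemma 5.3 gives $|\nu(S,y)|\le6/Q$. For $|S|>t$, we have $|\nu(S,y)|\le\Pr[Y=y]$. The triangle inequality in $L^2$ now gives
$$\Big\|\sum_y\Delta_y\Big\|_2\le\frac{6k}{Q}+N^{-(t+1)/2}\le2N^{-(t+1)/2}.\qquad∎$$

*Proof of Theorem 5.1.* Let $\tau=N^{-(t+1)/4}$. Since $t+1>K/20\ge\log_2(1/\epsilon)/70$, we have $\tau\le d^{-c\log(1/\epsilon)}$ for an absolute constant $c>0$. For sufficiently large $d_0$, we also have $\tau<\epsilon$.

Suppose an algorithm makes at most $1/\tau$ queries, each with tolerance at least $\tau$. Fix its random coins, and answer every query with its exact expectation under $\mathcal D_0$. This determines the queries and the output $h$ independently of $\xi$. Add the query $\mathbf 1[h(x)\ne y]$ to the list.

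By Lemma 5.4 and Markov's inequality, each query has expectations under $\mathcal D_\xi$ and $\mathcal D_0$ that differ by more than $\tau$ for at most a $4\tau^2$ fraction of secrets. So for all but an $8\tau$ fraction of secrets, no query on the list does. For these secrets our answers are valid for $\mathcal D_\xi$, and
$$\Pr_{\mathcal D_\xi}[h(X)\ne Y]\ge\Pr_{\mathcal D_0}[h(X)\ne Y]-\tau\ge\eta+2\epsilon-\tau>\eta+\epsilon.$$

Now consider the oracle for $\mathcal D_\xi$ that returns the $\mathcal D_0$ answer whenever it is valid, and the exact answer otherwise. Averaging over the coins, there is a secret $\xi$ for which the algorithm succeeds against this oracle with probability at most $8\tau<2/3$. ∎
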